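# A Coulomb Law for the Predictive Variance of Overparameterized Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disagreement among ensemble members at an input is routinely read as uncertainty about the prediction there. For random feature (RF) ensembles, this reading is justified when the features are Gaussian and has been observed to fail when they are ReLUs. We determine what replaces it. We find the large-sample limit of the pointwise variance of overparameterized ReLU RF ridge ensembles, with exact constants, for general weight laws, input densities, noise profiles and smooth frozen backbones. When label noise dominates, as it does for every fixed ridge, the variance at $x$ is the Gaussian process posterior variance at $x$ times the *Coulomb potential of the ensemble's true mean squared error*. In every dimension $d\ge2$, error at $x'$ contributes in inverse proportion to its distance from $x$. Consequently the variance is calibrated for at most one noise profile, and it can rank errors in exactly the wrong order. Yet, without a backbone, the whole variance map determines the whole error map.

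## 1 Introduction

The spread of an ensemble is a standard measure of uncertainty in deep learning (Lakshminarayanan et al., 2017). Its use rests on the belief that members disagree where the prediction is unreliable.

Dern, Cunningham and Pleiss (2025) examined this belief for overparameterized RF regressors. With Gaussian features, the ridgeless ensemble variance is a constant multiple of the Gaussian process (GP) posterior variance. With ReLU features, their experiments show that the two have different shapes. They interpret the variance as the expected effect of increasing the width, which leaves open how it depends on the data. We take up two questions:

1. Which property of the learning problem does the ensemble variance at a given input converge to?
2. Does it reveal where the ensemble is wrong?

### 1.1 Related Work

**Ensemble variance.** Abe et al. (2022) and Young (2026) question its interpretation as epistemic uncertainty. Jacot et al. (2020) and Dern et al. (2025) analyze it pointwise for Gaussian features. Closest to our work, Kobayashi et al. (2022) use the delta method to express the variance due to kernel fluctuations through fourth moments of the features. They also note its angular dependence for ReLUs. Their expansion, like that of Kim (2026), holds the dataset fixed. We justify it for growing datasets and evaluate its limit.

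**Random feature asymptotics.** Existing formulas give variances averaged over test points, in high-dimensional or Gaussian-universal regimes (Adlam and Pennington, 2020; Latourelle-Vigeant and Paquette, 2023; Ruben et al., 2024). The spatial coupling found here does not appear in them.

We do not use the exact ridgeless equivalence of ensembles and kernel regression stated by Dern et al., because it fails for general features. Take one training point with label 1 and two features. Let $(\phi(\omega,x_1),\phi(\omega,x^*))$ equal $(1,1)$ or $(2,0)$ with equal probability. The kernel predicts $1/5$ and the ensemble predicts $7/20$. This is the familiar bias of random-design least squares (Dereziński et al., 2022).

**Equivalent kernels and Radon transforms.** The local description of a smoother by an equivalent kernel goes back to Silverman (1984); see also Sollich and Williams (2004). ReLU networks were linked to Sobolev spaces by Bach (2017a), and to the Radon transform by Ongie et al. (2020) and Parhi and Nowak (2021). Our use of leverage functions and operator concentration follows Bach (2017b) and Rudi and Rosasco (2017). It is classical in tomography that unfiltered back-projection blurs an image by $1/|x|$ (Natterer, 1986).

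### 1.2 Contributions

For Question 1, Theorem 3.1 gives the limit of the variance for the realized inputs and labels, at every overparameterized width. Theorem 3.2 identifies its dominant part as a Coulomb potential of the frequentist error. To our knowledge, these are the first such pointwise limits for ReLU ensembles.

For Question 2, we show that ensemble variance is an unfiltered tomographic image of the error. Its value at one point can be entirely misleading (Corollaries 3.4–3.6), although the image as a whole can be inverted (Corollary 3.7).

## 2 Setup

We observe $y_i=f(x_i)+\sigma(x_i)\varepsilon_i$ for $i\le N$, with $x_i$ i.i.d. from a law $\mu$ on $\mathcal X\subset\mathbb R^d$. The features are
$$\phi(\omega,x)=(w\cdot\Psi(x)+b)_+,\qquad \omega=(w,b)\in\mathbb R^{m}\times\mathbb R .$$
The map $\Psi$ may parametrize a data manifold, represent a frozen backbone, or do both. The ReLU model of Dern et al. has $\Psi=\mathrm{id}$ and $\omega\sim\mathcal N(0,I)$.

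**Notation.** Let $k(x,x')=\mathbb E[\phi(\omega,x)\phi(\omega,x')]$, $K=[k(x_i,x_j)]_{ij}$ and $k_N(x)=[k(x_i,x)]_i$. Let $J_x$ be the Jacobian of $\Psi$.

A neuron has its kink on the hyperplane $H=(\theta,t)=(w/|w|,-b/|w|)$, and
$$\phi(\omega,x)=|w|\,\psi_x(H),\qquad \psi_x(H)=(\theta\cdot\Psi(x)-t)_+ .$$
The hyperplanes through $\Psi(x)$ are $H_{x,\theta}=(\theta,\theta\cdot\Psi(x))$. Define measures $\pi_j(E)=\mathbb E[|w|^j\mathbf 1\{H\in E\}]$. Inner products are taken in $L^2(\pi_2)$, so $k(x,x')=\langle\psi_x,\psi_{x'}\rangle$. Spheres carry unnormalized surface measure.

**Regressors and ensembles.** A member $h_{\mathcal W}$ uses $D$ i.i.d. features $\mathcal W=\{\omega_j\}$. It is ridge regression with penalty $\lambda$ and kernel $D^{-1}\sum_j\phi(\omega_j,x)\phi(\omega_j,x')$. The infinite ensemble is $\bar h=\mathbb E_{\mathcal W}h_{\mathcal W}$, and the infinite-width model is $h_\infty=k_N^\top(K+\lambda)^{-1}y$. We compare the ensemble variance, the true error and the GP variance:
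$$V_N(x)=\mathrm{Var}_{\mathcal W}\,h_{\mathcal W}(x),\qquad \mathrm{Err}_N(x)=\mathbb E_\varepsilon(\bar h(x)-f(x))^2,$$
$$v_N(x)=k(x,x)-k_N(x)^\top(K+\lambda)^{-1}k_N(x).$$

**Assumption 1 (data).** The dimension $d\ge2$ is fixed, and $\mathcal X$ is a finite union of compact convex sets with nonempty interiors. The density $p$ of $\mu$ lies between positive constants on $\mathcal X$, and $\sigma$ is bounded. Both are continuous almost everywhere. The $\varepsilon_i$ are i.i.d. and independent of the inputs, with mean 0, variance 1 and finite fourth moment. The target lies in the RKHS: $f(x)=\langle g,\psi_x\rangle$, with $g$ in the closed span of $\{\psi_x:x\in\mathcal X\}$.

**Assumption 2 (features).** The map $\Psi$ is a $C^\infty$ embedding of a neighbourhood of $\mathcal X$. The law of $\omega$ is symmetric with all moments finite, and $w\ne0$ almost surely. For some $R>\max_{\mathcal X}|\Psi|$, the measures $\pi_2,\pi_4$ have positive continuous densities $\rho_2,\rho_4$ on $S^{m-1}\times[-R,R]$.

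**Assumption 3 (regime).** We let $N\to\infty$ with $D\ge N$ and $N^{-3/d+\delta}\le\lambda\le N^{1-\delta}$ for some $\delta>0$.

Centred Gaussian, uniform and Laplace weights all satisfy Assumption 2. Assumption 3 allows every fixed ridge, as well as vanishing and growing ones.

## 3 Main results

### 3.1 The Limit of the Ensemble Variance

Put
$$\ell=(\lambda/N)^{1/(d+3)},\qquad \Lambda=\frac1{\lambda\ell^d},\qquad \beta=\frac3{d+3},\qquad c_d=\frac{(\pi/(2\pi)^d)^\beta}{(d+3)\sin\pi\beta}.$$
Here $\ell$ is the bandwidth of the smoother, and $\Lambda$ weighs noise against signal.

Let $\eta_x(\theta)=J_x^\top\theta/|J_x^\top\theta|$. Let $\varrho_x$ be the density on $S^{d-1}$ of the image of $|J_x^\top\theta|^3\rho_2(H_{x,\theta})\,d\theta$ under $\eta_x$. Splitting $\theta$ into tangential and normal parts shows that $\varrho_x$ is even, positive and jointly continuous. For $\Psi=\mathrm{id}$ it is simply $\rho_2(H_{x,\theta})$. Define
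$$\gamma(x,\theta)=c_d|J_x^\top\theta|^3\big(p(x)\varrho_x(\eta_x(\theta))\big)^{-\beta},\qquad v(x)=\int\gamma(x,\theta)\rho_2(H_{x,\theta})\,d\theta ,$$
with $\gamma=0$ where $J_x^\top\theta=0$. The *coupling* between two inputs is
$$\Gamma(x,x')=\frac1{|\Psi(x)-\Psi(x')|}\int_{\theta\perp\Psi(x)-\Psi(x')}\frac{\gamma(x,\theta)}{v(x)}\frac{\gamma(x',\theta)}{v(x')}\rho_4(H_{x,\theta})\,d\theta .$$
The density $p$ cancels, so $\Gamma$ depends only on $\Psi$ and the weight law. Finally, set
$$U(x)=\int\Gamma(x,x')\sigma(x')^2v(x')\,d\mu(x'),\qquad S(x)=\int\gamma(x,\theta)(\rho_4g^2)(H_{x,\theta})\,d\theta .$$

**Theorem 3.1 (Limit of the ensemble variance).** *Under Assumptions 1–3,*
$$\int\Big|D\,V_N-(1-\beta)\ell^3\big[S+(1-\beta)\Lambda\,vU\big]\Big|\,d\mu=o_P\big(\ell^3(1+\Lambda)\big).$$
*Moreover, $\int(\bar h-h_\infty)^2d\mu=o_P(\ell^3\Lambda/D)$.*

(Proof: see Appendix D.) The mechanism is geometric. Resampling a neuron changes the prediction at $x$ appreciably only if its kink passes near $x$. The change is proportional to the neuron's fitted output weight. That weight absorbs label noise along the *entire* kink. Among the hyperplanes through one point, the fraction passing near another is inversely proportional to their distance, in every dimension.

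### 3.2 Ensemble Variance as the Potential of the Error

We now suppose that *noise dominates*: $\sigma$ is not almost everywhere zero, and $\Lambda\to\infty$. The latter means $\lambda\ll N^{d/(2d+3)}$, which includes every fixed or vanishing ridge.

**Theorem 3.2 (Coulomb law).** *Suppose Assumptions 1–3 hold and noise dominates. Then $\ell^{-3}v_N\to v$ and $\lambda\ell^{-3}\mathrm{Err}_N\to\beta\sigma^2v$ in $L^1(\mu)$, in probability. For an independent test point $x\sim\mu$,*
$$V_N(x)=(1+o_P(1))\,\frac{d^2}{3(d+3)}\,\frac N{\lambda D}\;v_N(x)\int\Gamma(x,x')\,\mathrm{Err}_N(x')\,d\mu(x').$$

The Gaussian formula of Dern et al. multiplies the GP variance by one global number. For ReLUs that number becomes a field, with the following kernel.

**Proposition 3.3 (The coupling).** *The product $\Gamma(x,x')|\Psi(x)-\Psi(x')|$ lies between positive constants. If $\Psi=\mathrm{id}$ and $(w,b)$ is uniform on $S^{d-1}\times[-R,R]$, then*
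$$\Gamma(x,x')=\frac{2R\,|S^{d-2}|}{|S^{d-1}|}\,\frac1{|x-x'|}.$$
*If $\Psi=\mathrm{id}$ and $\omega\sim\mathcal N(0,I)$, then, with $\tilde x=(1,x)$,*
$$\Gamma(x,x')=\frac{d+3}{d+1}\,\frac{|S^d||S^{d-2}|}{|S^{d-1}|^2}\,\frac1{\sin\angle(\tilde x,\tilde x')},\qquad v(x)\propto\frac{p(x)^{-\beta}}{|\tilde x|}.$$

### 3.3 Consequences for Uncertainty Quantification

The following statements assume the hypotheses of Theorem 3.2. They are proved, with Proposition 3.3, in Appendix E.

**Calibration.** Overall, $V_N$ is smaller than the error by a factor of order $D\ell^d$. We therefore allow any global rescaling, and even a correction $\alpha(x)$ chosen with knowledge of $p$ and the architecture. Call $\alpha V_N$ *calibrated* if
$$\frac{\alpha V_N}{\int\alpha V_N\,d\mu}-\frac{\mathrm{Err}_N}{\int\mathrm{Err}_N\,d\mu}\to0\quad\text{in }L^1(\mu),\text{ in probability.}$$

**Corollary 3.4.** *For any fixed $\alpha$ lying between positive constants, $\alpha V_N$ is calibrated for at most one noise profile $\sigma^2$, up to scale and null sets.*

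**Ranking.** Selective prediction needs only the ordering of uncertainties. This can fail completely in the standard model.

**Corollary 3.5.** *Let $\Psi=\mathrm{id}$, $\omega\sim\mathcal N(0,I)$ and $d\ge4$. Let $\mu$ be uniform on $\{|x|\le2/5\}$ and $\sigma(x)=|x|$. For independent test points $x,x'\sim\mu$,*
$$\mathbb P\big[(V_N(x)-V_N(x'))(\mathrm{Err}_N(x)-\mathrm{Err}_N(x'))<0\big]\to1 .$$

**More data.** Epistemic uncertainty is supposed to shrink as data accumulate.

**Corollary 3.6.** *For fixed $\lambda$, there are constants $C_1,C_2>0$ such that*
$$\int V_N\,d\mu=(C_1+o_P(1))\frac{N^{(d-3)/(d+3)}}D,\qquad \int\mathrm{Err}_N\,d\mu=(C_2+o_P(1))N^{-3/(d+3)} .$$

Thus, for $d\ge4$, doubling the sample at a common width $D\ge2N$ lowers the error and raises the disagreement.

**Recovering the error.** The blurring by $\Gamma$ can nevertheless be undone.

**Corollary 3.7.** *Let $\Psi=\mathrm{id}$, and fix $p$ and the weight law. The limiting variance profile $vU$ determines the limiting error profile $\sigma^2v$. For $d=3$ and the uniform weights of Proposition 3.3, the inversion is Poisson's equation $-\Delta U=4\pi R\,p\,\sigma^2v$.*

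## 4 Conclusion

For *Question 1*, the variance of a ReLU RF ensemble has an exact meaning. When noise dominates, it is a Bayesian variance at the test point times a Coulomb potential of the frequentist error. For *Question 2*, its value at one point is an unreliable guide, because distant errors contribute at leading order.

Our results concern frozen features, fixed intrinsic dimension and in-distribution test points. They allow a vanishing ridge but do not cover exact interpolation. Whether the law survives feature learning remains open.

# Appendix

Appendix A proves uniform estimates, and Appendix B linearizes a member in its features. Appendix C finds the local shape of that linearization. Appendix D proves the theorems, and Appendix E their consequences.

## A Uniform Estimates

Constants $C,c>0$ do not depend on $N,D,\lambda,x,H$. Fix $R_0$ with $\max_{\mathcal X}|\Psi|<R_0<R$. Let $\mathbb H_0=\{|t|\le R_0\}$ and $dH=d\theta\,dt$. With $\delta'=\delta/(d+3)$, Assumption 3 gives
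$$\ell\to0,\qquad N/\lambda=\ell^{-d-3},\qquad(1+\lambda)\ell^{-d}\le2N^{1-\delta'}.\tag{1}$$

For $u\in L^2(\pi_2)$ write $f_u(x)=\langle u,\psi_x\rangle$. Define
$$\hat T=\lambda^{-1}\sum_i\psi_{x_i}\otimes\psi_{x_i},\qquad T=\mathbb E\hat T,$$
$$c(x)=(K+\lambda)^{-1}k_N(x),\qquad e_x=\psi_x-\sum_ic_i(x)\psi_{x_i}.$$
Completing squares gives
$$v_N(x)=\min_{c}\Big\{\big\|\psi_x-\sum_ic_i\psi_{x_i}\big\|^2+\lambda|c|^2\Big\}=\max_u\Big\{2f_u(x)-\|u\|^2-\frac1\lambda\sum_if_u(x_i)^2\Big\}.\tag{2}$$
The minimum is attained at $c(x)$, and the common value is $\langle\psi_x,(I+\hat T)^{-1}\psi_x\rangle$.

The fitted weight function, which satisfies $h_\infty=f_a$, is
$$a=\sum_i[(K+\lambda)^{-1}y]_i\psi_{x_i}=\lambda^{-1}\sum_iy_ie_{x_i}.$$
We split it into signal and noise parts, $a=a_f+a_\varepsilon$, where $a_f=g-(I+\hat T)^{-1}g$. With $\psi(H)=[\psi_{x_i}(H)]_i$, put
$$L(H)=\psi(H)^\top(K+\lambda)^{-1}\psi(H),\qquad B(H)=\int e_x(H)^2d\mu(x).$$

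We use this form of the operator Bernstein inequality (Minsker, 2017). If $Z_1,\dots,Z_n$ are i.i.d. in a separable Hilbert space, with $\|Z_j\|^2\le r$ and $n\,\mathbb EZ_j\otimes Z_j\preceq I$, then for $0<s\le1$,
$$\mathbb P\Big(\big\|\sum_j(Z_j\otimes Z_j-\mathbb EZ_j\otimes Z_j)\big\|\ge s\Big)\le C(1+nr)e^{-cs^2/r}.\tag{3}$$

**Lemma A.1.** *There are events $\Omega_N$, depending only on the inputs and of probability tending to one, on which:*

1. *$I+T\preceq2(I+\hat T)$ and $\sup_{\mathcal X}v_N\le C\ell^3$.*
2. *$L\le C\ell^{-d}$ and $B\le C\ell^3$ on $\mathbb H_0$, while $L\le Ct^2$ and $B\le C\ell^{d+3}t^2$ elsewhere.*
3. *$\|a_f-g\|^2\le\langle g,(I+\hat T)^{-1}g\rangle=o(1)$.*

*Proof of 1.* Let $Y\ni x$ be one of the convex pieces of $\mathcal X$. Let $P_x$ be the affine function with $\int_YP_x(z)(1,z)\,dz=(1,x)$; it is uniformly bounded. Let $c$ be the density of the image of $P_x(z)\mathbf 1_Y\,dz$ under $z\mapsto x+\ell(z-x)$. It is supported in $Y$ within $C\ell$ of $x$, satisfies $|c|\le C\ell^{-d}$, and reproduces affine functions at $x$.

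In $\psi_x-\int c(x')\psi_{x'}dx'$, replace $\Psi$ by its linearization at $x$. This costs $O(\ell^2)$ uniformly in $H$. What remains is $O(\ell)$ and vanishes unless $|\theta\cdot\Psi(x)-t|\le C\ell$. The population version of (2) therefore gives
$$\langle\psi_x,(I+T)^{-1}\psi_x\rangle\le\Big\|\psi_x-\int c\,\psi_{x'}dx'\Big\|^2+\frac\lambda N\int\frac{c^2}p\le C\ell^3 .$$
Apply (3) to $Z_i=\lambda^{-1/2}(I+T)^{-1/2}\psi_{x_i}$, with $r=C\ell^3/\lambda\le CN^{-\delta'}$ and $s=1/2$. Both claims follow.

*Proof of 2.* We approximate each neuron by an RKHS function.

**First step: functions in the RKHS.** On $-R\le t\le-R_0$ the features are affine in $\Psi$. Taking $u\rho_2$ linear in $(\theta,t)$ there, and zero elsewhere, represents any affine function of $\Psi$ as $f_u$. The norm $\|u\|$ is at most a constant times the size of the coefficients.

Next let $Q\in H^{(m+3)/2}(\mathbb R^m)$; by density we may take it Schwartz. Fourier inversion in polar coordinates gives
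$$Q(\zeta)=\int P(\theta,\theta\cdot\zeta)\,d\theta,\qquad \hat P(\theta,\tau)=\mathrm{const}\cdot|\tau|^{m-1}\hat Q(\tau\theta).$$
By Plancherel, $\int\|P(\theta,\cdot)\|_{H^2}^2d\theta\le C\|Q\|^2_{H^{(m+3)/2}}$. For $|s|\le R_0$, Taylor's formula writes $P(\theta,s)$ as an affine function plus $\int_{-R_0}^{R_0}P''(\theta,t)(s-t)_+dt$. Hence $Q\circ\Psi=f_u$ on $\mathcal X$, with $\|u\|\le C\|Q\|_{H^{(m+3)/2}}$.

The trace theorem (Triebel, 1983, §2.7.2, applied in local charts) states that, for $s>0$, an $H^s$ function supported in a fixed compact part of a smooth $d$-dimensional submanifold extends boundedly to $H^{s+(m-d)/2}(\mathbb R^m)$. So every $q\in H^{(d+3)/2}(\mathbb R^d)$ agrees on $\mathcal X$ with some $f_u$, where $\|u\|\le C\|q\|_{H^{(d+3)/2}}$.

**Second step: smoothing a neuron.** For $H\in\mathbb H_0$, let $q_0(x)=\chi_0(x)\psi_x(H)$, where $\chi_0\ge0$ is a fixed smooth cutoff equal to 1 on $\mathcal X$. Then $q_0$ is the positive part of a function with bounded $C^2$ norm and fixed compact support.

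For $|h|\le1$, the second difference $q_0(\cdot+h)+q_0(\cdot-h)-2q_0$ is $O(|h|)$, is at least $-C|h|^2$, and integrates to zero. Its $L^1$ norm is thus $O(|h|^2)$, and its squared $L^2$ norm is $O(|h|^3)$. Averaging Plancherel's identity over $|h|\le1/r$ gives $\int_{|\xi|\ge r}|\hat q_0|^2\le Cr^{-3}$ for $r\ge1$.

Let $q$ be $q_0$ convolved with an even smooth mollifier of width $\ell$. The second-difference bounds and a dyadic sum yield
$$\|q-q_0\|_\infty\le C\ell,\qquad\|q-q_0\|_2^2\le C\ell^3,\qquad\|q\|^2_{H^{(d+3)/2}}\le C\ell^{-d}.$$
By Chernoff's bound, $\sum_i(q-q_0)(x_i)^2\le CN\ell^3$ except with probability $e^{-cN\ell}$. The function $q-q_0$ is Lipschitz in $H$ in the supremum norm. A union bound over an $\ell^2$-net, using (1), makes the estimate uniform on $\mathbb H_0$. Let $u_H$ represent $q$ as in the first step.

**Third step: comparison with the ridge fit.** We have
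$$L(H)=\min_u\Big\{\|u\|^2+\lambda^{-1}\sum_i(f_u(x_i)-\psi_{x_i}(H))^2\Big\}.$$
The minimizer $\hat u$ satisfies $f_{\hat u}(x)=\psi_x(H)-e_x(H)$. The objective at $u_H$ is at most $C\ell^{-d}$, which bounds $L$. Its excess over the minimum is $\langle\hat u-u_H,(I+\hat T)(\hat u-u_H)\rangle$. Part 1 then gives
$$\ell^{-d-3}\int(f_{\hat u}-q)^2d\mu\le C\ell^{-d},$$
and so $B\le C\ell^3$. Off $\mathbb H_0$ the neuron is affine in $\Psi$ on $\mathcal X$, so it is represented exactly with $\|u_H\|\le C|t|$. The same comparison applies.

*Proof of 3.* The first inequality holds because $(I+\hat T)^{-2}\preceq(I+\hat T)^{-1}$. By part 1, the right side is at most $2\langle g,(I+T)^{-1}g\rangle$. This tends to zero because $T$ is $\ell^{-d-3}$ times a fixed operator whose null space is orthogonal to $g$. ∎

## B Linearization at Finite Width

Put $X_x(\omega)=|w|^2e_x(H)a(H)$.

**Lemma B.1.** *On $\Omega_N$,*
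$$h_{\mathcal W}(x)-h_\infty(x)=\frac1D\sum_j\big(X_x(\omega_j)-\mathbb E_\omega X_x\big)+r_x,\qquad\mathbb E_\varepsilon\!\int\mathbb E_{\mathcal W}\,r_x^2\,d\mu=o(\ell^3\Lambda/D).$$

*Proof.* Let $\tilde\phi=|w|(K+\lambda)^{-1/2}\psi(H)$ and $\tilde y=(K+\lambda)^{-1/2}y$. Let $\Delta$ and $\Xi_x$ be the centred averages, over the $D$ features, of $\tilde\phi\tilde\phi^\top$ and $|w|e_x(H)\tilde\phi$ respectively. With hats denoting the member's kernel,
$$h_{\mathcal W}(x)-h_\infty(x)=\big(\hat k_N(x)-(\hat K+\lambda)c(x)\big)^\top(\hat K+\lambda)^{-1}y=\Xi_x^\top(I+\Delta)^{-1}\tilde y .$$
The stated average is $\Xi_x^\top\tilde y$, so $r_x=-\Xi_x^\top(I+\Delta)^{-1}\Delta\tilde y$.

Lemma A.1 gives $|\tilde\phi|^2\le C\ell^{-d}|\omega|^2$ and $|w|^2B\le C\ell^3|\omega|^2$. Hence
$$\int\mathbb E_{\mathcal W}|\Xi_x|^2d\mu\le C\ell^{3-d}/D .$$
Also $\mathbb E_\varepsilon\tilde y\tilde y^\top\preceq(\|g\|^2+\|\sigma\|_\infty^2/\lambda)I$.

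Truncate at $|\omega|\le D^{\delta'/4}$ and apply (3) to $\tilde\phi/\sqrt D$. By (1) we may take
$$r=\frac{CD^{-\delta'/2}}{1+\lambda},\qquad s^2=\frac{D^{-\delta'/4}}{1+\lambda}.$$
Since $\omega$ has all moments, $\|\Delta\|\le2s$ outside an event whose probability decays faster than every power of $D$.

That event contributes negligibly, by Cauchy–Schwarz. Indeed, $\|(I+\Delta)^{-1}\|\le1+CN/\lambda$. Moreover $\mathbb E|\Xi_x|^4$ is polynomially bounded, because $|w||e_x(H)|\le C(|\omega|+|\tilde\phi|)$. The complementary event contributes at most
$$C\,\frac{1+\lambda}\lambda\,s^2\,\frac{\ell^{3-d}}D=o(\ell^3\Lambda/D).\qquad∎$$

## C The Local Limit

Fix an interior point $x$ of $\mathcal X$ at which $p$ and $\sigma$ are continuous. Write $J=J_x$, $\rho(\theta)=\rho_2(H_{x,\theta})$, and
$$\nu=(2\pi)^dp(x),\qquad\kappa(\xi)=\pi^{-1}\varrho_x(\xi/|\xi|)\,|\xi|^{-d-3}.$$
By the definition of $\varrho_x$,
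$$\kappa(\xi)\,d\xi\text{ is the image of }\pi^{-1}\rho(\theta)\tau^{-4}d\tau\,d\theta\ \ (\tau>0)\text{ under }(\theta,\tau)\mapsto\tau J^\top\theta.\tag{4}$$

For a real even function $W$ on $\mathbb R^d$, let $\hat W(\xi)=\int W(z)e^{i\xi\cdot z}dz$. Let $F_W(\theta,\cdot)$ have Fourier transform $-(1-\hat W(\tau J^\top\theta))/\tau^2$. By Plancherel and (4),
$$\mathcal E(W):=\iint F_W^2\,\rho\,ds\,d\theta+\frac{\|W\|_2^2}{p(x)}=\int\Big[\kappa(1-\hat W)^2+\frac{\hat W^2}\nu\Big]d\xi .$$
The minimizer is $\hat W_x=\nu\kappa/(1+\nu\kappa)$. Write $F(x,\theta,s)=F_{W_x}(\theta,s)$. Substitute $z=1/(\nu\kappa)$ along each ray, and use
$$\int_0^\infty\frac{z^{1-\beta}dz}{(1+z)^2}=\frac{(1-\beta)\pi}{\sin\pi\beta},\qquad\int_0^\infty\frac{z^{-\beta}dz}{(1+z)^2}=\frac{\beta\pi}{\sin\pi\beta}.$$
This gives
$$\int F^2ds=(1-\beta)\gamma(x,\theta),\qquad\frac{\|W_x\|_2^2}{p(x)}=\beta v(x),\qquad\mathcal E(W_x)=\int\frac{\kappa\,d\xi}{1+\nu\kappa}=v(x).\tag{5}$$
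For any profile $F$, let $F^\ell_x(\theta,t)=\ell F\big(x,\theta,(\theta\cdot\Psi(x)-t)/\ell\big)$.

**Lemma C.1.** *In probability,*
$$\frac{v_N(x)}{\ell^3}\to v(x),\qquad\frac1{\ell^3}\int_{\mathbb H_0}(e_x-F_x^\ell)^2dH\to0,\qquad\frac\lambda{\ell^3}\sum_ic_i(x)^2\sigma(x_i)^2\to\beta\sigma(x)^2v(x).$$
*The same holds conditionally on $x_1=x$.*

*Proof.* Put $z_i=(x_i-x)/\ell$ and $M=Np(x)\ell^d\to\infty$. For bounded compactly supported $\chi$, the average $M^{-1}\sum_i\chi(z_i)$ has mean tending to $\int\chi$ and variance $O(1/M)$. Setting $x_1=x$ changes this average, and those below, by $O(1/M)$.

**First step: upper bound.** Let $W\in C_c^\infty$ be even with $\int W=1$. Then $F_W(\theta,s)=s_+-\int W(z)(s+\theta\cdot Jz)_+dz$. Set
$$\tilde c_i=M^{-1}\big[W(z_i)+\mathbf 1\{|z_i|\le1\}(\alpha_0+\alpha\cdot z_i)\big].$$
By the law of large numbers above, we can choose $(\alpha_0,\alpha)=o_P(1)$ so that $\sum\tilde c_i=1$ and $\sum\tilde c_iz_i=0$.

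The profile $s_+-\sum_i\tilde c_i(s+\theta\cdot Jz_i)_+$ then vanishes outside a fixed interval in $s$. It converges pointwise to $F_W$ in probability and has Lipschitz constant $O_P(1)$, so it converges uniformly. Linearizing $\Psi$ costs $O_P(\ell^2)$ uniformly in $H$. Therefore
$$\Big\|\psi_x-\sum_i\tilde c_i\psi_{x_i}-(F_W)^\ell_x\Big\|^2=o_P(\ell^3),\qquad\lambda|\tilde c|^2=\ell^3\Big(\frac{\|W\|_2^2}{p(x)}+o_P(1)\Big).$$
The first objective in (2), evaluated at $\tilde c$, is thus $\ell^3(\mathcal E(W)+o_P(1))$.

Such $W$ make $\mathcal E(W)-v(x)=\int(\kappa+1/\nu)(\hat W-\hat W_x)^2$ arbitrarily small. To see this, first approximate $\hat W_x$ by an even $C_c^\infty$ function equal to 1 near zero. Then cut off its Schwartz inverse transform and renormalize the integral. The second operation changes $\hat W$ by $o(1)$ in $L^2$ and by $o(1)|\xi|^2$ near zero, where $|\xi|^4\kappa$ is integrable.

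**Second step: lower bound.** Take an even $\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$, a smooth even approximation $\rho'$ of $\rho$, and a smooth even cutoff $\chi_0$ equal to 1 near zero. Define $P(\theta,s)$ and $G$ by
$$\hat P(\theta,\tau)=\rho'(\theta)\tau^{-4}\chi(\tau J^\top\theta)\chi_0(\tau/n),$$
$$G(\zeta)=\int P(\theta,\theta\cdot\zeta)\,d\theta=\frac1\pi\int\!\!\int_0^\infty\hat P\,e^{i\tau\theta\cdot\zeta}d\tau\,d\theta .$$
Then $P$ is Schwartz in $s$, uniformly in $\theta$. The function $G$ is Schwartz on $\mathbb R^m$, since $\hat G\in C_c^\infty(\mathbb R^m\setminus\{0\})$. In (2), use
$$u(\theta,t)=\frac{\ell\,P''\big(\theta,(t-\theta\cdot\Psi(x))/\ell\big)}{\rho_2(\theta,t)}\,\mathbf 1\{|t|\le R\}.$$
Since $\int P''(\theta,s)(s_0-s)_+ds=P(\theta,s_0)$, we have
$$f_u(x')=\ell^3G\big((\Psi(x')-\Psi(x))/\ell\big)+O(\ell^j)$$
for every $j$, uniformly on $\mathcal X$.

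Because $|\Psi(x')-\Psi(x)|\ge c|x'-x|$, dominated convergence and a variance bound of $O(1/M)$ give
$$M^{-1}\sum_iG\big((\Psi(x_i)-\Psi(x))/\ell\big)^2\to\int G(Jz)^2dz$$
in probability. Consequently
$$\ell^{-3}v_N(x)\ge2G(0)-\iint\frac{(P'')^2}\rho\,ds\,d\theta-p(x)\int G(Jz)^2dz-o_P(1).$$
Let $\rho'\to\rho$ uniformly and $n\to\infty$. By (4), Plancherel and dominated convergence, the deterministic part tends to
$$\int\big[2\chi\kappa-\chi^2\kappa-\nu\chi^2\kappa^2\big]d\xi=v(x)-\int\kappa(1+\nu\kappa)\Big(\chi-\frac1{1+\nu\kappa}\Big)^2d\xi .$$
The last integral can be made arbitrarily small. This proves the first limit.

**Third step: convergence of the minimizer.** The excess of the first objective in (2) at $\tilde c$ equals
$$\Big\|\psi_x-\sum_i\tilde c_i\psi_{x_i}-e_x\Big\|^2+\lambda|\tilde c-c(x)|^2=\ell^3\big(\mathcal E(W)-v(x)+o_P(1)\big).$$
Likewise, $\mathcal E(W)-v(x)=\iint(F_W-F)^2\rho+\|W-W_x\|_2^2/p(x)$. Let $\mathcal E(W)\downarrow v(x)$. The remaining limits follow from (5) and the continuity of $\sigma$ at $x$. ∎

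On $\Omega_N$ we have $\|e_x\|^2+\lambda|c(x)|^2=v_N(x)\le C\ell^3$. By dominated convergence, all three limits therefore hold in mean over $x\sim\mu$ and the inputs, restricted to $\Omega_N$. The same is true with $x=x_1$.

## D Proofs of the Main Theorems

For a function $Y(x,\theta)$, define the Radon transform
$$\mathcal RY(\theta,t)=\int_{\{\theta\cdot\Psi(x)=t,\ J_x^\top\theta\ne0\}}\frac{Y(x,\theta)\,p(x)}{|J_x^\top\theta|}\,d\mathcal H^{d-1}(x),$$
where $\mathcal H^{d-1}$ is surface measure. The coarea formula gives
$$\int\chi\,\mathcal RY\,dH=\iint\chi(H_{x,\theta})Y(x,\theta)\,d\theta\,d\mu(x).\tag{6}$$
The noise energy carried by a neuron is $\mathbb E_\varepsilon a_\varepsilon(H)^2=\Lambda A(H)$, where
$$A(H)=(N\ell^3)^{-1}\sum_i\sigma(x_i)^2e_{x_i}(H)^2 .$$

**Lemma D.1.** *On $\Omega_N$, we have $A\le C$ on $\mathbb H_0$. With $A_\infty=(1-\beta)\mathcal R[\sigma^2\gamma]$,*
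$$\mathbb E\Big[\mathbf 1_{\Omega_N}\int_{\mathbb H_0}|A-A_\infty|\,dH\Big]\to0 .$$
*In particular, $A_\infty$ and $\mathcal R\gamma$ are essentially bounded.*

*Proof.* The bound follows from $\sum_ie_{x_i}(H)^2=\lambda^2|(K+\lambda)^{-1}\psi(H)|^2\le\lambda L(H)$.

By Lemma C.1 and Cauchy–Schwarz, we may replace $e_{x_i}$ by $F^\ell_{x_i}$. This turns $A$ into
$$A_Y(\theta,t)=\frac1{N\ell}\sum_iY\Big(x_i,\theta,\frac{\theta\cdot\Psi(x_i)-t}\ell\Big),\qquad Y=\sigma^2F^2\in L^1(d\mu\,d\theta\,ds).$$
Its mean is $\int\mathcal R[Y(\cdot,\cdot,s)](\theta,t+\ell s)\,ds$. By continuity of translations in $L^1$ and (5), this converges to $A_\infty$ in $L^1$.

For any $Y$, the quantity $\mathbb E\int_{\mathbb H_0}|A_Y-\mathbb EA_Y|$ is at most $2\|Y\|_1$. A variance computation also bounds it by $C(N\ell)^{-1/2}\|Y\|_2$. Truncating $Y$ and using $N\ell\to\infty$ shows that it tends to zero. The claim about $\mathcal R\gamma$ is the case $\sigma\equiv1$. ∎

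**Proof of Theorem 3.1.** Since $\bar h(x)-h_\infty(x)=\mathbb E_{\mathcal W}r_x$, the second claim follows from Lemma B.1.

For the first, put $s_N=\ell^3(1+\Lambda)$ and
$$|||X|||^2=\mathbb E\Big[\mathbf 1_{\Omega_N}\int\mathbb E_\omega X_x^2\,d\mu\Big].$$
Standard deviation is a seminorm, so for any two families $X,X'$,
$$\mathbb E\Big[\mathbf 1_{\Omega_N}\!\int|\mathrm{Var}_\omega X_x-\mathrm{Var}_\omega X'_x|\,d\mu\Big]\le|||X-X'|||\,\big(|||X|||+|||X'|||\big).\tag{7}$$

**First step: truncation.** We have $\mathbb E_\varepsilon a(H)^2\le C(1+1/\lambda)L(H)$. By Lemma A.1, hyperplanes outside $\mathbb H_0$ contribute at most $C\ell^{d+3}(1+1/\lambda)\mathbb Eb^4=o(s_N)$ to $|||X|||^2$. Those inside contribute $O(s_N)$. Lemma B.1 and the argument for (7) now let us replace $DV_N(x)$ by $\mathrm{Var}_\omega X_x$.

Define
$$g'=g\,\mathbf 1\{|g|\le n_1\},\qquad F'=F\,\mathbf 1\{|s|\le n_2,\ |F|\le n_2,\ |J_x^\top\theta|\ge1/n_2\},$$
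$$X'_x=|w|^2(F')^\ell_x\,(g'+a_\varepsilon).$$
For large $N$, $X_x'$ is supported on $\mathbb H_0$. First replace $a_f$ by $g'$, using $B\le C\ell^3$. Then replace $e_x$ by $(F')^\ell_x$, using Lemma C.1 and $A\le C$. This gives
$$\limsup_N s_N^{-1}|||X-X'|||^2\le C\|g-g'\|^2+C(1+n_1^2)\|F-F'\|_2^2 .$$
The right side vanishes as $n_2\to\infty$ and then $n_1\to\infty$. By (7), it suffices to study $X'$ for fixed $n_1,n_2$. Constants may now depend on these two numbers.

**Second step: removing the mean.** The variable $X'_x$ vanishes unless $|\theta\cdot\Psi(x)-t|\le n_2\ell$. The law of $H$ is absolutely continuous on $\mathbb H_0$, so this event has probability $o(1)$, uniformly in $x$. By Cauchy–Schwarz,
$$\mathrm{Var}_\omega X'_x=(1-o(1))\,\mathbb E_\omega X_x'^2 .$$

**Third step: concentration in the labels.** Write $\mathbb E_\omega X_x'^2=\|u_x+\mathsf L_x\varepsilon\|^2_{L^2(\pi_4)}$, where $u_x=(F')^\ell_xg'$ and $\mathsf L_x\varepsilon=(F')^\ell_xa_\varepsilon$. Then
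$$\|\mathsf L_x\|_{\rm op}^2\le C\ell^2\|K(K+\lambda)^{-2}\|\le C\ell^2/\lambda\le C\ell^{d-1}s_N=o(s_N),$$
because $d\ge2$. The fourth-moment assumption gives
$$\mathrm{Var}_\varepsilon\|u_x+\mathsf L_x\varepsilon\|^2\le C\big(|\mathsf L_x^*u_x|^2+\|\mathsf L_x^*\mathsf L_x\|_F^2\big)\le C\|\mathsf L_x\|_{\rm op}^2\,\mathbb E_\varepsilon\|u_x+\mathsf L_x\varepsilon\|^2 .$$
So, up to $o_P(s_N)$ in $L^1(\mu)$, we may replace $\mathbb E_\omega X_x'^2$ by its noise average,
$$\ell^3\iint F'(x,\theta,s)^2\,\big[\rho_4(g'^2+\Lambda A)\big]\big(\theta,\theta\cdot\Psi(x)-\ell s\big)\,ds\,d\theta .\tag{8}$$

**Fourth step: passing to the limit.** Cover $\mathcal X$ by finitely many balls on which $J_x$ varies by less than $1/(2n_2)$. It follows that the image under $\theta\cdot\Psi$ of $\mu$ restricted to $\{|J_x^\top\theta|\ge1/n_2\}$ has a bounded density, uniformly in $\theta$. Hence, for every $s$,
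$$\iint F'(x,\theta,s)^2\,|\chi(H_{x,\theta})|\,d\theta\,d\mu\le C\|\chi\|_{L^1(dH)} .$$
In (8), Lemma D.1 therefore lets us replace $A$ by $A_\infty$. Continuity of translations in $L^1$ then removes the shift $\ell s$. Each change costs $o_P(s_N)$ in $L^1(\mu)$.

Now let $n_2\to\infty$ and then $n_1\to\infty$. By (5) and monotone convergence, the resulting expression tends to
$$(1-\beta)\ell^3\Big[S(x)+(1-\beta)\Lambda\int\gamma(x,\theta)\big(\rho_4\mathcal R[\sigma^2\gamma]\big)(H_{x,\theta})\,d\theta\Big].$$
Both terms are $\mu$-integrable by (6) and Lemma D.1. The convergence is therefore in $L^1(\mu)$, uniformly in $N$ after division by $s_N$.

**Fifth step: back-projection.** It remains to show that
$$\int\gamma(x,\theta)\big(\rho_4\mathcal R[\sigma^2\gamma]\big)(H_{x,\theta})\,d\theta=v(x)U(x).\tag{9}$$
Let $\Phi(\theta,x')=\theta\cdot(\Psi(x')-\Psi(x))$. On the hypersurface $\{\Phi=0,\ x'\ne x\}$,
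$$|\nabla_{x'}\Phi|=|J_{x'}^\top\theta|,\qquad|\nabla_\theta\Phi|=|\Psi(x')-\Psi(x)|>0 .$$
Integrate $\gamma(x,\theta)\gamma(x',\theta)\rho_4(H_{x,\theta})\sigma(x')^2p(x')/|\nabla\Phi|$ over this hypersurface. The integrand vanishes where $\nabla_{x'}\Phi=0$. The coarea formula for the projection to $\theta$ gives the left side of (9). For the projection to $x'$, it gives the right side. ∎

**Proof of Theorem 3.2.** The limit of $v_N$ was shown in Appendix C. For the error,
$$\mathbb E_\varepsilon(h_\infty(x)-f(x))^2=\sum_ic_i(x)^2\sigma(x_i)^2+f_u(x)^2,\qquad u=(I+\hat T)^{-1}g .$$
Lemma C.1 handles the sum. By Lemma A.1,
$$\int f_u^2\,d\mu=\ell^{d+3}\langle u,Tu\rangle\le2\ell^{d+3}\|g\|^2=o(\ell^3/\lambda).$$
By Lemma B.1, replacing $h_\infty$ by $\bar h$ also costs $o(\ell^3/\lambda)$. This proves the limit of $\mathrm{Err}_N$.

By Proposition 3.3 and $d\ge2$, integration against $\Gamma$ is bounded on $L^1(\mu)$ and on $L^\infty(\mu)$, and $vU$ is bounded below. Thus, in $L^1(\mu)$ and in probability,
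$$\frac{DV_N}{\ell^3\Lambda}\to(1-\beta)^2vU,\qquad\frac{N\,v_N}{\lambda\,\ell^3\Lambda}\int\Gamma(\cdot,x')\,\mathrm{Err}_N(x')\,d\mu(x')\to\beta vU .$$
Divide, and use $(1-\beta)^2/\beta=d^2/(3(d+3))$. ∎

## E Proofs of the Consequences

**Proposition 3.3.** Up to constant factors, the integral defining $\Gamma$ is $\int_{\theta\perp e}|J_x^\top\theta|^3|J_{x'}^\top\theta|^3d\theta$ for a unit vector $e$. This is continuous in $(x,x',e)$ on a compact set. It is positive because a matrix of rank $d\ge2$ cannot vanish on a hyperplane. This proves the two-sided bound.

For uniform weights, $\rho_2=\rho_4=1/(2R|S^{d-1}|)$, and the formula is immediate.

For Gaussian weights, polar coordinates give
$$\rho_j=\frac{\mathbb E|\omega|^j}{|S^d|}(1+t^2)^{-(d+1+j)/2}.$$
Hence $\rho_2^{1-\beta}\propto(1+t^2)^{-d/2}$ and $\rho_4\rho_2^{-2\beta}\propto(1+t^2)^{-(d-1)/2}$. Evaluating a Gaussian integral in polar coordinates gives
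$$\int_{S^{n-1}}(1+(\theta\cdot z)^2)^{-n/2}d\theta=|S^{n-1}|(1+|z|^2)^{-1/2}.$$
Apply this with $n=d$ and $z=x$ to obtain $v$. Apply it with $n=d-1$ and $z=x_\perp$, the component of $x$ orthogonal to $x-x'$, to obtain $\Gamma$. Finally, use
$$|x-x'|\sqrt{1+|x_\perp|^2}=|\tilde x||\tilde x'|\sin\angle(\tilde x,\tilde x'),\qquad\frac{\mathbb E|\omega|^4}{(\mathbb E|\omega|^2)^2}=\frac{d+3}{d+1}.\qquad∎$$

**Corollary 3.4.** By Theorems 3.1 and 3.2, calibration means that $\sigma^2$ is an eigenfunction of
$$u\mapsto\alpha\int\Gamma(\cdot,x')u(x')v(x')\,d\mu(x').$$
This operator is symmetric on $L^2(v\mu/\alpha)$, and its kernel is bounded below. Every nonzero nonnegative eigenfunction is therefore bounded below by a positive constant.

Two bounded such eigenfunctions $u_1,u_2$ are not orthogonal, so they share an eigenvalue. With $t=\operatorname{ess\,inf}u_1/u_2$, the function $u_1-tu_2$ is a nonnegative eigenfunction with essential infimum zero. It must vanish. ∎

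**Corollary 3.5.** The error profile $\sigma^2v\propto|x|^2(1+|x|^2)^{-1/2}$ is strictly increasing in $|x|$, and $v$ is decreasing.

View $U$ as a function of $\tilde x/|\tilde x|\in S^d$. The data occupy a cap of angular diameter $2\arctan(2/5)<\pi/4$. If $\vartheta$ is the angle from a fixed point, then
$$\Delta_{S^d}\frac1{\sin\vartheta}=\frac{1-(d-2)\cos^2\vartheta}{\sin^3\vartheta}<0\qquad(0<\vartheta<\pi/4,\ d\ge4).$$
For $d\ge4$ the singularity is integrable and carries no point mass. So $U$ is $C^1$, rotationally symmetric, and has negative Laplacian on the cap. By the divergence theorem it is strictly decreasing in $|x|$.

The limiting profiles $vU$ and $\sigma^2v$ thus order almost every pair oppositely. Theorems 3.1 and 3.2 give the claim. ∎

**Corollary 3.6.** Integrate the limits in Theorems 3.1 and 3.2. For fixed $\lambda$, we have $\ell^3\Lambda\propto N^{(d-3)/(d+3)}$ and $\ell^3/\lambda\propto N^{-3/(d+3)}$. ∎

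**Corollary 3.7.** Suppose $\sigma_1$ and $\sigma_2$ give the same $U$, and put $q=\sigma_1^2-\sigma_2^2$. Subtract the two instances of (9), integrate against $q\,d\mu$, and use (6). This gives
$$\int\rho_4\,(\mathcal R[q\gamma])^2\,dH=0 .$$
For $\Psi=\mathrm{id}$, the function $\mathcal R[q\gamma]$ is $c_d\rho_2^{-\beta}$ times the classical Radon transform of $qp^{1-\beta}$. That transform is injective on $L^1$ by the Fourier slice theorem, so $q=0$ almost everywhere.

For $d=3$ and uniform weights, $\Gamma=R/|x-x'|$. Poisson's equation follows from $-\Delta|x|^{-1}=4\pi\delta_0$. ∎
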